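# Sharp Tail Conditions for Histogram Regression with Data-dependent Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Histogram regression estimates on data-dependent partitions are known to be $L_2$-consistent, under combinatorial and shrinking cell conditions, when the response $Y$ is bounded. We determine which unbounded responses can be allowed when the estimate is not truncated and a cell may hold a single point. In general, the exact requirement is that the logarithm of the partitioning number, multiplied by the largest squared response, be $o(n)$.

For specific partitioning schemes the answer depends on geometry. In dimension $d\ge2$, axis-parallel regression trees need exactly $EY^2\log^+|Y|<\infty$ for arbitrary designs, and exactly $EY^2\log^+\log^+|Y|<\infty$ for the uniform design. Choosing only the offset of a cubic partition from the data already destroys universal consistency when $d\ge2$. For a bounded signal with independent noise of finite variance, such offsets are always harmless if $d\le3$, but not if $d\ge4$.

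*Key words and phrases.* Histogram regression, data-dependent partitions, regression trees, moment conditions, universal consistency.

## 1 Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d. in $\mathbb R^d\times\mathbb R$, with $EY^2<\infty$. Write $P$ for the law of $X$, called the *design*, and let $r(x)=E(Y|X=x)$. A partitioning rule $\psi_n$ turns the first $n$ observations into a countable measurable partition of $\mathbb R^d$. On each cell, the histogram estimate $\hat r_n$ is the average of the responses observed there, or zero if there are none. Its error is
$$D_n=\int(\hat r_n-r)^2\,dP .$$

For suitable cubic partitions fixed in advance, finite variance is enough to give $ED_n\to0$. We ask how much more integrability is needed when the partition is chosen from the data. The danger is a cell that contains one large response and has probability much greater than $1/n$. The answer depends on how large such cells can be, and on how many can coexist in one partition.

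### 1.1 Discussion of Related Work

For a family $\Pi$ of partitions, let $m(\Pi:V)$ be the largest number of cells of one member that meet $V$. Let the *partitioning number* $\Delta_n^*(\Pi)$ be the largest number of partitions that $\Pi$ induces on $n$ points. Write $\Pi_n$ for the range of $\psi_n$, and $\psi_n[x]$ for the selected cell containing $x$. We call the rules *admissible* if

- (a) $m(\Pi_n:V)=o(n)$ for every compact $V$;
- (b) $\log\Delta_n^*(\Pi_n)=o(n)$;
- (c) $\inf_{S:P(S)\ge1-\delta}P\{x:\operatorname{diam}(\psi_n[x]\cap S)>\gamma\}\to0$ almost surely, for all $\gamma>0$ and $\delta\in(0,1)$.

**Theorem A (Nobel (1996))** *If $Y$ is bounded and the rules are admissible, then $D_n\to0$ almost surely.*

Earlier general results for unbounded responses restrict the rule or alter the estimate.

- Stone (1977) uses weights that do not depend on the responses.
- Breiman et al. (1984) and Gordon and Olshen (1984) require cell counts that grow faster than $\log n$. This makes true and empirical cell probabilities comparable.
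- Györfi et al. (2002, Chapter 13) extend Theorem A to estimates truncated at a level $\beta_n$ with $\beta_n^4=o(n)$. Even for this truncation to be eventually inactive, one needs a fourth moment.

Analyses of greedy tree algorithms commonly assume Gaussian or sub-Gaussian noise (Scornet, Biau and Vert (2015), Klusowski and Tian (2024)). Oracle inequalities for optimal trees appear in Xu, Ghosh and Tan (2026), and Mücke and Steinwart (2019) use data-dependent cubic partitions to study interpolation. We know of no earlier necessary and sufficient tail conditions for the classes of rules considered here.

Our thresholds have counterparts in the theory of $\epsilon$-nets. Translates of a cube in $\mathbb R^3$ have nets of linear size (Clarkson and Varadarajan (2007)). Planar rectangles cost an iterated logarithm, and boxes in $\mathbb R^4$ a full logarithm (Aronov, Ezra and Sharir (2010), Pach and Tardos (2013)). From that field we borrow the sampling argument of Clarkson and Shor (1989), and the familiar fact that an orthant in $\mathbb R^4$ can select two intervals independently.

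### 1.2 Statement of Main Results

**Definition:** A class of rules *tolerates* a law $\nu$ of finite variance, in probability or almost surely, if $D_n\to0$ in that sense whenever $Y\sim\nu$ and the rules are admissible and belong to the class. The joint law of $(X,Y)$ is otherwise arbitrary, unless the design is explicitly restricted. A design is *regular* if it is carried by $[0,1]^d$ and has there a density between $1/\beta$ and $\beta$, for some $\beta<\infty$.

Put $Y_n^*=\max_{i\le n}|Y_i|$.

**Theorem 1** *Let $L_n\to\infty$ and $L_n=o(n)$. The class of rules with $\log\Delta_n^*(\Pi_n)\le L_n$ for all large $n$ tolerates the law of $Y$ in probability if and only if*
$$n^{-1}L_n\,(Y_n^*)^2\to0 \tag{1}$$
*in probability. If $L_n\ge\log n$, the same equivalence holds for almost sure convergence.*

The number of cells does not enter (1). For $L_n=n^\alpha$ with $0<\alpha<1$, the almost sure condition is $E|Y|^{2/(1-\alpha)}<\infty$. Every unbounded law violates (1) for some $L_n=o(n)$, so Theorem A in its full generality extends to no unbounded law.

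Natural families can do much better than their partitioning numbers suggest. For $d\ge2$ we obtain the following necessary and sufficient conditions, finite variance being assumed throughout.

| Partitions | Design | Convergence | Condition |
|---|---|---|---|
| Shifted grids | arbitrary | in probability | $t^2\log t\;\mathbb P\{\lvert Y\rvert>t\}\to0$ |
| Shifted grids | arbitrary | almost sure | $EY^2\log^+\lvert Y\rvert<\infty$ |
| Axis-parallel trees | arbitrary | either | $EY^2\log^+\lvert Y\rvert<\infty$ |
| Axis-parallel trees | regular | either | $EY^2\log^+\log^+\lvert Y\rvert<\infty$ |
| At most $n^{1-\epsilon}$ convex cells | regular | almost sure | $EY^2\log^+\lvert Y\rvert<\infty$ |

For a bounded signal with independent noise, the condition in the first row can be dropped exactly when $d\le3$.

The necessity statements concern whole classes of rules. They do not assert that a particular algorithm, such as CART, fails.

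### 1.3 Outline

Section 2 gives two ways of bounding the effect of large responses, and Section 3 proves Theorem 1. Shifted grids are treated in Section 4, and axis-parallel trees in Sections 5 and 6. Section 7 concerns convex cells, which include those of nearest-neighbor partitions and of trees with oblique splits.

## 2 Preliminary Results

Let $N(A)$ be the number of $i\le n$ with $X_i\in A$. Let $i^*$ be the first index with $|Y_{i^*}|=Y_n^*$, and put $q_n=(\log n)/(8n)$. Almost surely $Y_n^*\le n$ for all large $n$. The constants $C,c>0$ may depend on $d$ and on the law of $(X,Y)$. As in Nobel (1996), suprema are assumed measurable.

If $Z$ is a function of $Y$, let $\bar Z_A$ be the average of those $Z_i$, $i\le n$, for which $X_i\in A$, with $\bar Z_A=0$ when $N(A)=0$. Define
$$S_n(Z,\Pi)=\sup_{\pi\in\Pi}\sum_{A\in\pi}P(A)\bar Z_A^2 .$$

For $M\in\{1,2,4,\ldots\}$ let $\tau_M(y)=y$ if $|y|\le M$, and $\tau_M(y)=\operatorname{sgn}(y)(2M-M^2/|y|)$ otherwise. This function is strictly increasing and bounded by $2M$. The remainder $Z^M=Y-\tau_M(Y)$ satisfies $|Z^M|\le|Y|I\{|Y|>M\}$, so $E(Z^M)^2\to0$ as $M\to\infty$.

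**Lemma 1** *For admissible rules and every $M$, almost surely,*
$$D_n^{1/2}\le S_n(Z^M,\Pi_n)^{1/2}+\big(E(Z^M)^2\big)^{1/2}+o(1).$$

**Proof:** Since $\tau_M$ is injective, $\psi_n$ is a function of the pairs $(X_i,\tau_M(Y_i))$, and Theorem A applies to them. On a given partition the estimate is linear in the responses. Now use the triangle inequality and Jensen's inequality. □

Multinomial counts are negatively associated, as are the membership indicators of a uniform random subset of fixed size (Joag-Dev and Proschan (1983)). We use the following consequence. For nonnegative functions of disjoint groups of these variables, all increasing or all decreasing, the expectation of the product is at most the product of the expectations.

**Lemma 2** *Let $K$ disjoint sets each have probability at most $q\le1/2$. The chance that a sample of at most $n$ independent points meets all of them is at most $\exp(-Ke^{-2nq})$.*

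**Proof:** Each set is missed with probability at least $(1-q)^n\ge e^{-2nq}$. Apply negative association. □

**Proposition 1** *Let $\Pi$ be any family of partitions, and let $n\ge2$.*

*(i) If $|Z|\le B$ and $u\ge1$, then with probability at least $1-4e^{-u}$,*
$$S_n(Z,\Pi)\le240\Big(EZ^2+B^2\,\frac{\log\Delta_n^*(\Pi)+u}{n}\Big).$$

*(ii) Let $\mathcal F$ be the collection of nonempty sets $\{i\le2n:X_i\in A\}$, where $A$ ranges over the cells of members of $\Pi$. For any square integrable $Z$,*
$$ES_n(Z,\Pi)\le6EZ^2+\frac1nE\sum_{F\in\mathcal F}|F|e^{-|F|/8}\sum_{i\in F}Z_i^2 .$$

**Proof:** We use the double sample method of Vapnik and Chervonenkis. Let $G_\pi$ be the sum, over $X_{n+1},\ldots,X_{2n}$, of the squared histogram built on $\pi$ from $Z_1,\ldots,Z_n$. Given the first $n$ observations, its mean is $n\sum_AP(A)\bar Z_A^2$.

By exchangeability, we may condition on all $2n$ observations and take the training indices to be a uniform $n$-element subset $H$ of $\{1,\ldots,2n\}$. Call an index set $F$ *sparse* if $|F\cap H|<|F|/4$. By the inequality of Hoeffding (1963) for sampling without replacement, this has probability at most $e^{-|F|/8}$.

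Put $w_F=\max_{i\in F}Z_i^2$. A block $F$ induced by $\pi$ contributes at most $|F|w_F$ to $G_\pi$. If it is not sparse, then $|F\setminus H|\le3|F\cap H|$, and it contributes at most $3\sum_{i\in F}Z_i^2$. Therefore
$$G_\pi\le3\sum_{i\le2n}Z_i^2+R_\pi,\qquad R_\pi=\sum_{\text{sparse blocks }F}|F|\,w_F. \tag{2}$$
Extending the last sum to all sparse members of $\mathcal F$ and taking expectations proves (ii).

For (i), rescale so that $B=1$. Then $w_F\le1$, and convexity gives
$$E\exp\big(\tfrac18|F|w_FI\{F\text{ sparse}\}\big)\le1+e^{-|F|/8}\big(e^{|F|w_F/8}-1\big)\le1+w_F .$$
The blocks of $\pi$ are disjoint, and sparseness is a decreasing event in $H$. Hence $Ee^{R_\pi/8}\le\exp(\sum_{i\le2n}Z_i^2)$, where the expectation is over $H$.

Next, $\Delta_{2n}^*\le(\Delta_n^*)^{15}$. Indeed, $2n$ points can be divided into six groups of at most $n/2$ points, and a partition is determined by its restrictions to the fifteen unions of two groups. Markov's inequality and a union bound now show that, with probability at least $1-e^{-u}$,
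$$\sup_\pi R_\pi\le8\Big(\sum_{i\le2n}Z_i^2+15\log\Delta_n^*+u\Big).$$
Since $Ee^{Z^2}\le1+2EZ^2$, we also have $\sum_{i\le2n}Z_i^2\le4nEZ^2+u$ with probability at least $1-e^{-u}$. By (2),
$$\mathbb P\{\sup_\pi G_\pi>s\}\le2e^{-u},\qquad s=44nEZ^2+120\log\Delta_n^*+19u .$$

Suppose that $nS_n>2s$. Then, given the first $n$ observations, some $G_\pi$ has mean $\mu>2s\ge38$ and variance at most $\mu$. By Chebyshev's inequality it exceeds $s$ with conditional probability at least $1/2$. Thus $\mathbb P\{nS_n>2s\}\le4e^{-u}$. □

The next bound examines only the cells that hold large responses. Given families $\Pi_n$ and a constant $\kappa$, put
$$\Gamma_n(t)=\sup_U\{nP(U)-\kappa N(U)\}.$$
Here $U$ ranges over unions of cells of a single member of $\Pi_n$, each cell containing some $X_i$ with $i\le n$ and $|Y_i|>t$. The empty union is allowed. Such a union has at most $J_t=\#\{i\le n:|Y_i|>t\}$ cells.

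For $u\ge1$ define
$$\lambda_1(u)=1+\log u,\qquad\lambda_2(u)=1+\log\lambda_1(u).$$
Both functions are increasing and satisfy $\lambda(u^3)\le3\lambda(u)$. For both, $p\lambda(1/p)$ is increasing on $(0,1]$. In particular, $j\lambda(n/j)\ge\lambda(n)$ for $1\le j\le n$.

**Lemma 3** *Let $\lambda\in\{\lambda_1,\lambda_2\}$ and $EY^2\lambda(1\vee|Y|)<\infty$. Suppose that almost surely, for all large $n$ and all $t\in\{1,2,4,\ldots\}$ with $t<Y_n^*$,*
$$\Gamma_n(t)\le C\big(J_t\lambda(n/J_t)+n\mathbb P\{|Y|>t\}\big). \tag{3}$$
*Then $\lim_{M\to\infty}\limsup_nS_n(Z^M,\Pi_n)=0$ almost surely.*

**Proof:** Write $Z=Z^M$. For each cell,
$$nP(A)\bar Z_A^2\le\kappa\sum_{X_i\in A}Z_i^2+\big(nP(A)-\kappa N(A)\big)_+\bar Z_A^2 .$$
If $\bar Z_A\ne0$, the largest $|Y_i|$ in $A$ lies in $(t,2t]$ for a power of two $t\ge M$, and $\bar Z_A^2\le4t^2$. Grouping the cells by $t$ gives
$$S_n(Z,\Pi_n)\le\frac\kappa n\sum_{i\le n}Z_i^2+\frac4n\sum_{M\le t<Y_n^*}t^2\Gamma_n(t),$$
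where $t$ runs over powers of two.

By considering $p\ge t^{-3}$ and $p<t^{-3}$ separately, we find that $p\lambda(1/p)\le3(p+t^{-3})\lambda(t)$. Apply this with $p=J_t/n$, and note that $\sum_{t<y}t^2\lambda(t)\le\frac43y^2\lambda(y)$ for $y\ge1$. Then (3) and the strong law of large numbers yield
$$\limsup_nS_n(Z,\Pi_n)\le C\,E\big[Y^2\lambda(|Y|)I\{|Y|>M\}\big]+C\sum_{t\ge M}\frac{\lambda(t)}t .$$
Both terms vanish as $M\to\infty$. □

## 3 Proof of Theorem 1

*Sufficiency.* Fix $M$ and $\epsilon>0$, and put $B_n^2=\epsilon n/L_n$. On the event $Y_n^*\le B_n$, replacing $Z^M$ by $Z^MI\{|Z^M|\le B_n\}$ does not change $S_n$. Proposition 1(i) with $u=2L_n$ therefore gives
$$\mathbb P\big\{S_n(Z^M,\Pi_n)>240(E(Z^M)^2+3\epsilon),\ Y_n^*\le B_n\big\}\le4e^{-2L_n}.$$
The right side tends to zero, and it is summable if $L_n\ge\log n$. Apply (1) and Lemma 1, then let $\epsilon\to0$ and $M\to\infty$.

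*Necessity.* Let $X$ be uniform on a unit segment and independent of $Y$. Divide the segment into $K_n=\lceil8n/L_n\rceil$ equal intervals, and each interval into $b_n=\lfloor L_n\rfloor$ equal slots. A subset of $\{1,\ldots,b_n\}$ divides every interval into two cells: the slots with those numbers, and the rest. Let the complement of the segment be one more cell.

This defines at most $2^{b_n}\le e^{L_n}$ partitions. Since $K_n\to\infty$ and $K_n=o(n)$, every rule that selects among them is admissible.

Our rule selects the slots, in the interval containing $X_{i^*}$, that hold no other observation. For large $n$ a slot has probability at most $1/(7n)$. Condition on the whole response sequence. Another observation falls in the slot of $X_{i^*}$ with probability at most $1/7$. More than $b_n/2$ others fall in its interval with probability at most $2/7$.

Thus, with conditional probability at least $1/2$, the point $X_{i^*}$ is alone in a cell of probability at least $1/(2K_n)\ge L_n/(18n)$. On that event
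$$D_n\ge\frac{L_n}{18n}(Y_{i^*}-EY)^2\ge\frac{L_n}{36n}(Y_n^*)^2-o(1).$$
This proves necessity in probability.

Suppose that (1) fails almost surely. On a set of response sequences of positive probability, its left side stays away from zero along a subsequence. Given such a sequence, Fatou's lemma shows that the event above occurs infinitely often along that subsequence with probability at least $1/2$. □

## 4 Shifted Cubic Partitions

Fix side lengths $h_{1n},\ldots,h_{dn}\to0$ with $n\prod_jh_{jn}\to\infty$. For large $n$ they all lie in $[1/n,1]$. An *offset rule* selects from the data a translate of the grid of half-open boxes with these sides. Nobel (1996, Section 6) showed that all offset rules are admissible, with $\Delta_n^*\le n^d$.

**Theorem 2**

*(i) If $d=1$, offset rules, and indeed all rules whose cells are intervals, tolerate every law of finite variance in probability.*

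*(ii) If $d\ge2$, offset rules tolerate the law of $Y$ in probability if and only if $t^2\log t\;\mathbb P\{|Y|>t\}\to0$. They tolerate it almost surely if and only if $EY^2\log^+|Y|<\infty$.*

*(iii) Suppose that $d\le3$ and*
$$\sigma_M^2:=\operatorname{ess\,sup}E\big(Y^2I\{|Y|>M\}\,\big|\,X\big)\to0\quad\text{as }M\to\infty. \tag{4}$$
*Then $D_n\to0$ in probability for every offset rule.*

*(iv) If $d\ge4$, the conditions in (ii) remain necessary when $Y$ is required to be independent of $X$.*

Condition (4) holds for a bounded signal plus independent noise of finite variance. The first condition in (ii) does not follow from finite variance. For example, place mass $k^{-2}e^{-2k^2}$ at $e^{k^2}$ for each $k\ge1$, and the remaining mass at zero.

We need the theorem of Boissonnat et al. (1998) that a union of $m$ congruent axis-parallel cubes in general position in $\mathbb R^3$ has $O(m)$ vertices. The following consequence is standard.

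**Lemma 4** *Translates of a half-open box in $\mathbb R^3$ cut at most $Cmk^2$ nonempty index sets of size at most $k$ from any sequence of $m$ points.*

**Proof:** Rescale the box to $[0,1)^3$. Moving a translate slightly downward in each coordinate preserves its index set and leaves no point on its boundary. We may therefore perturb the points into general position without losing any index set.

Each set in question corresponds to a bounded region of the arrangement of the cubes $x_i-[0,1]^3$. That region has a vertex interior to at most $k$ cubes. A vertex is defined by at most three cubes and adjoins at most eight regions.

Following Clarkson and Shor (1989), retain each cube independently with probability $1/(2k)$. Each vertex just described is a vertex of the retained union with probability at least $(2k)^{-3}/2$. The expected number of vertices of that union is $O(m/k)$, and the bound follows. □

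**Proof of (i) and (iii):** When the cells are intervals, each index belongs to at most $k$ members of $\mathcal F$ of size $k$. Proposition 1(ii) gives
$$ES_n(Z^M,\Pi_n)\le\Big(6+2\sum_kk^2e^{-k/8}\Big)E(Z^M)^2 .$$
In case (iii), $\mathcal F$ depends only on the $X_i$. Conditioning on them and applying Lemma 4, which also covers $d<3$, gives
$$ES_n(Z^M,\Pi_n)\le\Big(6+C\sum_kk^4e^{-k/8}\Big)\sigma_M^2 .$$
In both cases Lemma 1 completes the proof. □

For the converse in (ii) we work in the first two coordinates and set the others to zero. A *trap* of size $\eta\le1/2$ at $z\in\mathbb R^2$ consists of the segment $\{z+(s,-s):0\le s\le\eta\}$ and the *apex* $z+(\eta,0)$.

Let $0\le s<s'\le\eta$, and take a box with lower corner $z+(s,-s')$ and sides in $(\eta,1]$. It meets the trap exactly in the apex and the subsegment with parameters $[s,s']$. We place traps at distinct points $(3m,0)$, $m\in\mathbb N$, so that such a box meets no other trap.

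Say that a number $y$ has *level* $l$ if $2^l<y\le2^{l+1}$.

**Proof of (ii):** Consider the condition
$$n^{-1}\log n\,(Y_n^*)^2\to0. \tag{5}$$
It holds in probability exactly when $n\mathbb P\{Y^2>\epsilon n/\log n\}\to0$ for all $\epsilon>0$. By the Borel–Cantelli lemmas, it holds almost surely exactly when $\sum_n\mathbb P\{Y^2>\epsilon n/\log n\}<\infty$ for all $\epsilon>0$. These are the two conditions in (ii). Sufficiency is thus Theorem 1 with $L_n=d\log n$.

Suppose that (5) fails in one of the two senses. After a change of sign, it fails with $V_n=\max_{i\le n}Y_i^+$ in place of $Y_n^*$. Choose $l_0\ge1$ with $\mathbb P\{Y\le2^{l_0}\}\ge1/2$, and take a trap of size $2^{-l^2}$ for each $l\ge l_0$. Define $X$ as follows.

- If $Y$ has level $l\ge l_0$, let $X$ be the apex of trap $l$.
- If $Y\le2^{l_0}$, choose $l$ independently with probability proportional to $l^{-2}$, and let $X$ be uniform on the segment of trap $l$.

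Then $r$ equals a constant $r_0$ on the segments.

Each segment with $l\le\log_2n$ contains at least $cn/\log^3n$ disjoint closed subsegments of probability $q_n$. By Lemma 2 and the Borel–Cantelli lemma, almost surely for all large $n$, each of these segments has such a subsegment with no observation.

Suppose that $n$ is large, that $n^{1/3}\le V_n\le n$, and that $V_n$ has level $l$. Trap $l$ has size less than $1/n$. Choose the offset so that one cell meets the support in its apex and an empty subsegment. The estimate on that cell exceeds $2^l\ge V_n/2$, whence
$$D_n\ge q_n(2^l-r_0)^2\ge q_nV_n^2/16 .$$
If $V_n<n^{1/3}$, then $q_nV_n^2\le n^{-1/3}\log n$. Hence $q_nV_n^2\le16D_n+o(1)$ almost surely, and $D_n$ fails to converge in the given sense. □

**Proof of (iv):** It is enough to treat $d=4$. For large $n$ let $k(n)$ be the largest power of $16$ not exceeding $\frac14\log_2n$. Divide the sample sizes into two classes according to the parity of the exponent in $k(n)$. If (5) fails, it fails along one class $\mathcal N$. Call the powers of $16$ whose exponents have that parity *special*.

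Let $\varepsilon_1,\varepsilon_2,\ldots$ be independent fair signs, independent of $Y$, and put
$$X=\sum_{k\ge1}4^{-k^2}\varepsilon_kv_k,\qquad v_k=\begin{cases}(1,1,-1,-1)&k\text{ special},\\(1,-1,1,-1)&\text{otherwise.}\end{cases}$$
If two sign sequences first differ at position $k$, then that term determines the strict order of the corresponding points in every coordinate. A *cylinder of depth $m$* is the set of support points with $m$ prescribed initial signs. It is compact and has probability $2^{-m}$.

Let $n\in\mathcal N$ and $k=k(n)$. Then $k$ is special, and no position in $(k,4\log_2n]$ is special. Choose $m$ with $q_n/2<2^{-m}\le q_n$. Almost surely, the following hold for all large $n\in\mathcal N$.

- The observations lie in distinct cylinders of depth $\lfloor4\log_2n\rfloor$. The probability of a collision is at most $n^{-2}$.
- Every cylinder of depth $k$ contains an empty cylinder of depth $m$. By Lemma 2, the probability of failure is at most $n\exp(-8\sqrt n/\log n)$.

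Take the cylinder of depth $\lfloor4\log_2n\rfloor$ containing $X_{i^*}$, and an empty cylinder of depth $m$ whose signs first differ from those of $X_{i^*}$ at position $k$. Name them $Q_-$ and $Q_+$ according to their $k$th signs. Let $u$ be the coordinatewise minimum of $Q_-\cup Q_+$.

We claim that the orthant $\{x\ge u\}$ contains no other support point $x$.

- If the signs of $x$ depart from the common ones before position $k$, then $x$ lies below both cylinders in some coordinate, because every $v_j$ has entries of both signs.
- If $x$ follows $Q_-$ through position $k$ and departs later, it does so at a position that is not special. It then lies below $Q_-$ in coordinate 1 or 2, and below $Q_+$ in both of these coordinates.
- If $x$ follows $Q_+$ through position $k$, the same argument applies with coordinates 3 and 4.

The set $Q_-\cup Q_+$ has width at most $4\cdot4^{-k^2}<1/n$ in each coordinate. The grid cell with lower corner $u$ therefore meets the support in exactly this set. Choosing that offset gives $D_n\ge\frac12q_n(Y_{i^*}-EY)^2$, which does not tend to zero along $\mathcal N$. □

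## 5 Axis-parallel Regression Trees

In this section and the next, a *tree partition* is obtained from $\mathbb R^d$ by finitely many recursive splits perpendicular to coordinate axes. Each splitting boundary may be assigned to either side. Let $\mathcal T$ be the family of all tree partitions, with no limit on their size.

**Theorem 3** *Let $d\ge2$, and consider the class of rules taking values in $\mathcal T$. The following statements hold both in probability and almost surely.*

*(i) For arbitrary designs, the law of $Y$ is tolerated if and only if $EY^2\log^+|Y|<\infty$.*

*(ii) For regular designs, it is tolerated if and only if $EY^2\log^+\log^+|Y|<\infty$.*

*If the last expectation is infinite, and $X$ is uniform on $[0,1]^d$ and independent of $Y$, then $D_n\to\infty$ in probability for some admissible tree rule.*

### 5.1 Counting Leaves

Two observations are used repeatedly. First, any $j$ cells $A_1,\ldots,A_j$ of a tree partition are contained in distinct cells $B_1,\ldots,B_j$ of a tree partition with exactly $j$ cells. This *pruned* tree is obtained by keeping only the splits that have selected cells on both sides.

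Second, define the *skeleton* of a tree to be its ordered binary shape together with the coordinate used at each split. There are at most $(4d)^j$ skeletons with $j$ leaves. For a given sequence of points, the skeleton and the number of points in each leaf determine the leaf of every point. Indeed, each split sends to the left a known number of points, namely those that are smallest in the relevant coordinate. A similar idea underlies the enumeration of guillotine partitions by Ackerman et al. (2006).

In particular, trees with at most $k\le n$ leaves have
$$\Delta_n^*\le\sum_{j\le k}(4d)^j\binom{n+j}j\le\exp\{Ck\lambda_1(n/k)\}. \tag{6}$$
Thus (a) and (b) hold for trees with $o(n)$ leaves.

The iterated logarithm comes from the next lemma. Once a point in each selected leaf is known, the approximate shapes of those leaves have very few possibilities. In the lemma all cells are intersected with $[0,1]^d$, and $|A|$ denotes volume.

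**Lemma 5** *Let $x_1,\ldots,x_j\in[0,1]^d$ and $j\le m$. There is a collection $\mathcal W$ of at most $\exp\{C_0j\lambda_2(m/j)\}$ subsets of the cube, with $C_0=C_0(d)$, that has the following property. If $A_1,\ldots,A_j$ are distinct cells of a tree partition with $x_i\in A_i$ and $|A_i|\ge1/m$, then some $W\in\mathcal W$ satisfies*
$$W\subseteq\bigcup_iA_i,\qquad|W|\ge4^{-d}\sum_i|A_i| .$$

**Proof:** For a box $B$ with side lengths $s_1,\ldots,s_d$, let $a(B)$ have coordinates $a_c(B)=\lceil\log_2(1/s_c)\rceil$. Each $A_i$ contains an open box with a vertex at $x_i$ and sides $2^{-a_c(A_i)-1}$. The volume of this box is at least $4^{-d}|A_i|$. Let $W$ be the union of these boxes. There are $2^{dj}$ choices of their orientations, so it remains to count the arrays $(a(A_i))_{i\le j}$.

Pass to the pruned tree, with leaves $B_i\supseteq A_i$, and record the following data.

1. *The skeleton.* Each leaf contains exactly one $x_i$, so the skeleton identifies which leaf is $B_i$.

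2. *The integers $b_i=\lfloor\log_2(m|B_i|)\rfloor\ge0$.* Since $\sum|B_i|=1$, concavity gives $\sum b_i\le j\log_2(m/j)$. By summation over leaves, these integers determine the volume of every node within a factor of two.

3. *The change in $a$ along each edge.* If $B'$ is a child of $B$, only the splitting coordinate of $a$ changes. The change is within one of $\log_2(|B|/|B'|)$, hence within two of a number already determined by item 2. There are at most five possibilities for each of the $2j-2$ edges. Starting from $a([0,1]^d)=0$, we recover every $a(B_i)$.

4. *The vectors $a(A_i)-a(B_i)$.* Each has nonnegative integer coordinates whose sum is at most $\log_2(|B_i|/|A_i|)+d\le b_i+d+1$.

Items 1 and 3 allow at most $(100d)^j$ choices. Items 2 and 4 consist of $(d+1)j$ nonnegative integers with sum at most $s=\lfloor2j\log_2(m/j)\rfloor+(d+1)j$. The number of such arrays is
$$\binom{s+(d+1)j}{(d+1)j}\le\{C\lambda_1(m/j)\}^{(d+1)j}.$$
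Multiplying these bounds proves the lemma. □

### 5.2 Sufficiency in Theorem 3

By Lemmas 1 and 3, it is enough to verify (3) for the whole family $\mathcal T$.

*Arbitrary designs.* We use the relative deviation inequality of Vapnik and Chervonenkis (see Anthony and Shawe-Taylor (1993)) in the following form. If a class of sets cuts at most $s$ subsets from any $2n$ points, then with probability at least $1-4e^{-u}$ every member $U$ satisfies
$$nP(U)\le2N(U)+4(\log s+u). \tag{7}$$

Consider the unions of $j\le n$ cells of a tree partition. The pruned tree allocates $2n$ given points to its leaves in at most $(4d)^j\binom{2n+j}j$ ways. If $B_i$ receives $n_i$ points, the box $A_i$ cuts at most $(n_i+1)^{2d}$ subsets from them. The product of these numbers is at most $(1+2n/j)^{2dj}$. Hence $\log s\le Cj\lambda_1(n/j)$.

Apply (7) with $u=3\log n$ for each $j\le n$. By the Borel–Cantelli lemma, (3) holds with $\kappa=2$ and $\lambda=\lambda_1$.

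*Regular designs.* Fix $m=2^k$. We treat all $n\in(m/2,m]$ together. Let $N'(W)$ count the points $X_1,\ldots,X_{m/2}$ in $W$. For a set $H\subseteq\{1,\ldots,m\}$ of size $j\ge1$, let $\mathcal W_H$ be the collection given by Lemma 5 for the points $X_i$, $i\in H$.

Given the observations indexed by $H$, the others are still independent with design $P$. For $W\in\mathcal W_H$, the conditional expectation of $e^{-N'(W)}$ is therefore at most
$$\exp\{-\tfrac12(m/2-j)_+P(W)\}\le\exp\{-mP(W)/4+j/2\}.$$
Fix $t$, put $p=\mathbb P\{|Y|>t\}$, and define
$$\Xi=\sum_{H\ne\emptyset}I\{|Y_i|>t\text{ for all }i\in H\}\sum_{W\in\mathcal W_H}\exp\Big\{\frac{mP(W)}4-N'(W)-(C_0+1)|H|\lambda_2\Big(\frac m{|H|}\Big)\Big\}.$$
Then $E\Xi\le\sum_Hp^{|H|}\le e^{mp}$, so $\Xi\le k^3e^{mp}$ with probability at least $1-k^{-3}$.

Almost surely, for all large $k$, this bound holds for every $t\in\{1,2,4,\ldots,2^k\}$. These values eventually include all the powers of two required in (3), since $Y_n^*\le n$. Each nonzero term of $\Xi$ then satisfies
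$$mP(W)\le4\big\{N'(W)+(C_0+1)|H|\lambda_2(m/|H|)+mp+3\log k\big\}. \tag{8}$$

Now let $U$ be a union occurring in $\Gamma_n(t)$. Its cells of volume less than $1/m$ contribute at most $\beta J_t$ to $nP(U)$. If other cells remain, let $U'$ be their union, and form $H$ by choosing in each of them an observation with $|Y_i|>t$. Lemma 5 supplies $W\in\mathcal W_H$ with
$$P(U')\le\beta^24^dP(W),\qquad N'(W)\le N(U).$$
Finally, $|H|\le J_t$, $m<2n$, and $\log k\le C\lambda_2(n)\le CJ_t\lambda_2(n/J_t)$. Thus (8) gives (3) with $\kappa=\beta^24^{d+1}$ and $\lambda=\lambda_2$. □

### 5.3 Necessity in Theorem 3

Suppose that a data-dependent tree has $o(n)$ leaves, some of them distinguished, and that the distinguished leaves have total probability $o(1)$. Suppose that both bounds are deterministic. Subdivide the other leaves along finite grids whose mesh tends to zero on compact sets. If the grids grow slowly enough, the tree still has $o(n)$ leaves, and by (6) the resulting rule is admissible. We call this step *completion*.

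*Arbitrary designs.* Let $p_l$ be the probability that $Y$ has level $l$, and ignore levels with $p_l=0$. After a change of sign, $\sum_l l4^lp_l=\infty$, while $p_l\le C4^{-l}$. Choose $l_0$ as in Section 4.

Divide the levels $l\ge l_0$ into consecutive finite groups $\Lambda_1,\Lambda_2,\ldots$ with $\sum_{l\in\Lambda_s}l4^lp_l\ge1$. Choose increasing sample sizes $n_s$ such that $K_l=\lfloor n_sp_l\rfloor\ge1$ for all $l\in\Lambda_s$. Define $X$ as in the proof of Theorem 2(ii), except that level $l$ now has $K_l$ traps of size $1/2$, one of which is chosen uniformly.

Let $n=n_s$, and consider a trap of level $l\in\Lambda_s$. Call it *successful* if its apex is observed and its segment has an empty subsegment of probability $l/(2n)$. The apex has probability at least $1/n$. For large $s$, the segment contains at least $c4^l/l^3$ disjoint subsegments of probability $l/(2n)$. By Lemma 2, the trap fails with probability at most
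$$e^{-1}+\exp(-c4^le^{-l}/l^3)\le1/2 .$$

There are $\sum_{l\in\Lambda_s}K_l=o(n)$ of these traps, and their total probability tends to zero. Separate them by vertical splits. From each successful trap cut out a box meeting it in the apex and the empty subsegment, and then complete the tree. At other sample sizes use the grids alone.

For large $s$, a successful trap contributes at least $l4^l/(8n)$ to $D_n$. Summed over all the traps with levels in $\Lambda_s$, these weights total at least $1/16$. The successful fraction of the weight has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3$. Hence $\mathbb P\{D_{n_s}\ge1/64\}\ge1/3$ for all large $s$. □

For the uniform design we use boxes of equal volume with a common vertex, as in Bohr's classical example in the differentiation of integrals.

**Lemma 6** *Let $d\ge2$, let $Q\subseteq[0,1]^d$ be a box of volume at least $2^l/n$, and fix $x\in Q$. Draw at most $n$ independent uniform points from the cube. With probability at least $1-\delta_l$, some box $R$ with $x\in R\subseteq Q$ and $|R|=(\log l)/(8n)$ contains none of them. Here $\delta_l$ depends only on $l$ and $d$, and $\delta_l\to0$ as $l\to\infty$.*

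**Proof:** The box $Q$ contains a half-open box $Q'$ with vertex $x$ and $|Q'|\ge2^{-d}|Q|$. Rescale and reflect the coordinates so that $Q'=[0,1)^d$ and $x=0$. Put $v=(\log l)/(8n|Q'|)$, with $|Q'|$ the original volume. For large $l$ we have $v\le2^{-l/2}$, so $Q'$ contains the boxes
$$R_a=[0,2^{-a\sqrt l})\times[0,v2^{a\sqrt l})\times[0,1)^{d-2},\qquad a=0,1,\ldots,\lfloor\sqrt l/2\rfloor .$$

Each has the required volume, and any two overlap in at most a fraction $2^{-\sqrt l}$ of it. The chance that some point lies in two of them is at most $l2^{-\sqrt l}\log l$. The parts belonging to only one box are disjoint. By Lemma 2, the chance that all these parts are occupied is at most $\exp(-l^{1/4}/2)$. Outside these two events some $R_a$ is empty. □

*Uniform design.* Let $X$ be uniform and independent of $Y$. Now let $p_l$ be the probability that $|Y|$ has level $l$, so that $\sum_{l\ge2}4^lp_l\log l=\infty$. Put $k=\lfloor\log_2n\rfloor$, and let $u_n\to\infty$ be integers growing so slowly that
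$$g_n=\sum_{u_n\le l\le k/4}4^lp_l\log l\to\infty .$$

Let $\theta_s$ be the partition of the cube into $2^s$ boxes obtained by halving the coordinates in cyclic order. Call $i\le n$ *active* if $|Y_i|$ has a level $l(i)\in[u_n,k/4]$. For active $i$, let $Q_i$ be the cell of $\theta_{k-l(i)}$ containing $X_i$. Its volume lies between $2^{l(i)}/n$ and $2^{l(i)+1}/n$. Call an active index $i$ *successful* if

- no other active $i'$ with $l(i')\ge l(i)$ has $X_i\in Q_{i'}$, and
- some box $R_i\subseteq Q_i$ of volume $(\log l(i))/(8n)$ contains $X_i$ and no other observation.

Given $(X_i,Y_i)$ with $l(i)=l$, the probability of failure is at most
$$\sum_{l'\ge l}2^{l'+1}p_{l'}+\delta_l .$$
This tends to zero uniformly in $l\ge u_n$.

The partitions $\theta_s$ are nested, so the boxes $Q_i$ of successful indices are disjoint. Grow the tree of $\theta_{k-u_n}$, stopping at each of these boxes, and cut out $R_i$ with at most $2d$ further splits. The tree has at most $(2d+1)2^{k-u_n}=o(n)$ leaves. Within the cube, each leaf lies in a cell of $\theta_{\lfloor3k/4\rfloor}$. The rule is therefore admissible.

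Put $w_i=4^{l(i)}\log l(i)$ for active $i$, and $w_i=0$ otherwise. The $w_i$ are i.i.d., have mean $g_n$, and are bounded by $\sqrt n\log n$. By Chebyshev's inequality, $\sum_iw_i/(ng_n)\to1$ in probability. The unsuccessful indices contribute $o(ng_n)$ in expectation.

For large $n$, every active index has $|Y_i-EY|\ge2^{l(i)-1}$. Consequently
$$D_n\ge\frac1{32n}\sum_{i\text{ successful}}w_i=\frac{g_n}{32}\,(1+o_{\mathbb P}(1)),$$
which tends to infinity in probability. □

**Remark:** For almost sure convergence, the condition in Theorem 3(ii) remains necessary however slowly the number of leaves grows. If it fails, then $n^{-1}\log\log n\,(Y_n^*)^2$ does not tend to zero almost surely. Apply Lemma 6 at $X_{i^*}$ with $Q=[0,1]^d$ and $l=\lfloor\log_2n\rfloor$. Cut out the resulting box, complete the tree, and use Fatou's lemma as in Section 3.

## 6 Empirically Optimal Trees without Truncation

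The bounds of Section 5.2 hold over all of $\mathcal T$, so they also apply to rules whose cells do not shrink. Let $\hat f_n$ minimize $\sum_{i\le n}(f(X_i)-Y_i)^2$ among functions that are constant on the cells of a tree partition with at most $k_n$ leaves. Give it the value zero on empty cells.

**Theorem 4** *Let $k_n\to\infty$ and $k_n=o(n/\log n)$. If $EY^2\log^+|Y|<\infty$, then $\int(\hat f_n-r)^2dP\to0$ almost surely. For a regular design, $EY^2\log^+\log^+|Y|<\infty$ suffices.*

**Proof:** Let $\chi$ denote clipping to $[-2M,2M]$, and let $\|\cdot\|$ be the $L_2$ norm under the law of $(X,Y)$. The function $\hat f_n$ is the histogram on its own partition, and $|\tau_M|\le2M$. Hence
$$\|\hat f_n-\chi(\hat f_n)\|^2\le S_n(Z^M,\mathcal T). \tag{9}$$

The clipped estimate is handled by a standard argument (cf. Györfi et al. (2002, Chapter 10)). Fix a function $g$ that is constant on the cells of some tree partition. For large $n$,
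$$\sum_{i\le n}\big(\chi(\hat f_n(X_i))-\chi(Y_i)\big)^2\le\sum_{i\le n}(\hat f_n(X_i)-Y_i)^2\le\sum_{i\le n}(g(X_i)-Y_i)^2 .$$
For bounded responses and families satisfying (a) and (b), empirical risks converge almost surely to true risks, uniformly over piecewise constant functions with a fixed bound (Nobel (1996), equation (14)). Since the functions $g$ are dense in $L_2(P)$,
$$\limsup_n\|\chi(\hat f_n)-\chi(Y)\|\le\sigma:=\|r(X)-Y\| .$$
It follows that $\limsup_n\|\chi(\hat f_n)-r\|^2\le(\sigma+\|Y-\chi(Y)\|)^2-\sigma^2$. Let $M\to\infty$, and control (9) by Lemma 3 and Section 5.2. □

## 7 Convex Cells

The improvement from $\log$ to $\log\log$ for regular designs is lost when oblique splits are allowed.

**Theorem 5** *Let $d\ge2$ and $0<\epsilon<1$. For regular designs, the class of rules with at most $n^{1-\epsilon}$ cells, all convex, tolerates the law of $Y$ almost surely if and only if $EY^2\log^+|Y|<\infty$.*

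**Proof:** By the theorem of John (1948), a bounded convex set of positive volume contains an open ellipsoid with at least a fraction $d^{-d}$ of that volume. Ellipsoids cut only polynomially many subsets from a finite set. Apply (7) to them with $u=2\log n$. Almost surely, for all large $n$, every convex set $A$ satisfies
$$nP(A)\le2\beta^2d^dN(A)+C\log n .$$
Take $\kappa=2\beta^2d^d$ and $j=\min(J_t,n^{1-\epsilon})$. Then
$$\Gamma_n(t)\le Cj\log n\le C\epsilon^{-1}j\lambda_1(n/j)\le C\epsilon^{-1}J_t\lambda_1(n/J_t).$$
Lemmas 1 and 3 give sufficiency.

For necessity, let $X$ be uniform and independent of $Y$. The projection of $X_{i^*}$ on the first two coordinates is a vertex of a triangle of area $1/8$ in the unit square. That triangle contains $\lfloor1/(8q_n)\rfloor$ triangles of area $q_n$ that share this vertex and have disjoint interiors.

By Lemma 2 and the Borel–Cantelli lemma, almost surely for all large $n$, the prism over one of these triangles contains no other observation. Cut it out with three hyperplanes, and subdivide the other three pieces along a slowly growing grid. The cells are convex and $\log\Delta_n^*=O(\log n)$, so the rule is admissible. It satisfies $D_n\ge q_n(Y_{i^*}-EY)^2$ for all large $n$. Almost sure consistency therefore forces (5) to hold almost surely, which is the stated moment condition. □

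## References

[1] E. Ackerman, G. Barequet, R.Y. Pinter, and D. Romik. The number of guillotine partitions in $d$ dimensions. *Inform. Process. Lett.*, 98:162–167, 2006.

[2] M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Appl. Math.*, 47:207–217, 1993.

[3] B. Aronov, E. Ezra, and M. Sharir. Small-size $\epsilon$-nets for axis-parallel rectangles and boxes. *SIAM J. Comput.*, 39:3248–3282, 2010.

[4] J.-D. Boissonnat, M. Sharir, B. Tagansky, and M. Yvinec. Voronoi diagrams in higher dimensions under certain polyhedral distance functions. *Discrete Comput. Geom.*, 19:485–519, 1998.

[5] L. Breiman, J.H. Friedman, R.A. Olshen, and C.J. Stone. *Classification and Regression Trees.* Wadsworth, 1984.

[6] K.L. Clarkson and P.W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4:387–421, 1989.

[7] K.L. Clarkson and K. Varadarajan. Improved approximation algorithms for geometric set cover. *Discrete Comput. Geom.*, 37:43–58, 2007.

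[8] L. Gordon and R.A. Olshen. Almost surely consistent nonparametric regression from recursive partitioning schemes. *J. Multivariate Anal.*, 15:147–163, 1984.

[9] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[11] K. Joag-Dev and F. Proschan. Negative association of random variables, with applications. *Ann. Statist.*, 11:286–295, 1983.

[12] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience, 1948.

[13] J.M. Klusowski and P.M. Tian. Large scale prediction with decision trees. *J. Amer. Statist. Assoc.*, 119:525–537, 2024.

[14] N. Mücke and I. Steinwart. Empirical risk minimization in the interpolating regime with application to neural network learning. arXiv:1905.10686, 2019.

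[15] A. Nobel. Histogram regression estimation using data-dependent partitions. *Ann. Statist.*, 24:1084–1105, 1996.

[16] J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.*, 26:645–658, 2013.

[17] E. Scornet, G. Biau, and J.-P. Vert. Consistency of random forests. *Ann. Statist.*, 43:1716–1741, 2015.

[18] C.J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 5:595–645, 1977.

[19] Z. Xu, S. Ghosh, and Y.S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.
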